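# Resilient Observation Selection from the Spectrum: Worst-Case Optimal Bounds and a Bicriteria Approximation Scheme for Gaussian Free Fields

Claude

*Autonomous unpublished manuscript*

*Abstract*— **An operator observes $N$ variables of a Gaussian field, an adversary disables $K$ of the sensors, and the operator must predict from the rest. We relate the cost of resisting this attack to the eigenvalues of the covariance matrix. Our main result concerns the total posterior variance of a Gaussian free field on an arbitrary weighted graph, where every site may be selected. For all $K<N$, a deterministic polynomial-time algorithm places $O(N/\varepsilon)$ sensors whose variance under the worst attack is within a factor $1+\varepsilon$ of the optimum for $N$ sensors. The proof combines two results. First, every placement in such a field admits an attack whose damage is bounded below by a tail sum of eigenvalues, with no logarithmic loss. Second, every covariance matrix has a small backbone of sensors that, added to any placement, limits the damage outside the attacked sites to a quantity of the same form. The backbone also predicts a prescribed linear target, apart from the terms at the attacked sites. Its error is optimal in the worst case over fields with given eigenvalue bounds, up to constant factors in error and size.**

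## I. Introduction

Road networks, power grids and pollution fields are monitored by sensors at a small fraction of their sites, and Gaussian process regression supplies the remaining values. An economical placement has little redundancy, so a denial-of-service attack on a few sensors can leave a whole region unobserved. Laszka, Vorobeychik and Koutsoukos [1] formalized the designer's task as *resilient observation selection*: choose $N$ observations so that the posterior variance is small after any $K$ of them are removed. They proved that attack and selection are both NP-hard. They also found on traffic data that resilient placements sacrifice little accuracy.

Two basic questions remain. How much accuracy must be paid for resilience? Can a placement that pays no more be found efficiently? The general guarantees in [1] and in later work [2]–[5] concern the *reduction* in variance. They say little about the variance that remains: if the best placement removes 99% of the uncertainty, a placement with half of that reduction leaves fifty times as much.

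We answer both questions, up to a constant factor in the number of sensors, for the total variance of Gaussian free fields. For arbitrary fields we give bounds that are tight in the worst case. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the covariance eigenvalues, and put

$$\tau(k)=\sum_{j>k}\lambda_j,\qquad \Delta_m=\lambda_{m+1}+\frac{\tau(m)}{m}.$$

1. **Attack (Theorem 1).** Suppose that the precision matrix has nonpositive off-diagonal entries. Then every placement of $N$ sensors has an attack that leaves total variance at least $\Delta_m/32$, where $m=\lceil 64N/K\rceil$.
2. **Defense (Theorem 2).** For any covariance and any $m$, we compute a *backbone* of $O(Km)$ sensors. Once it is added to a placement, no attack raises the total variance outside the attacked sites by more than $19\Delta_m$. For a single target, which is the objective of [1], we determine the worst-case error for given eigenvalue bounds up to constants, again apart from the attacked sites' own terms.
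3. **Approximation (Theorem 3).** For Gaussian free fields these bounds meet on every instance. With $O(N/\varepsilon)$ sensors we come within $1+\varepsilon$ of the optimal total variance for $N$ sensors, both with and without the attack. The graph and its weights are unrestricted, and the algorithm never computes an attack.

Section II reviews earlier work, and Section III sets up the model. Section IV states the results, Section V evaluates them in two examples, and Section VI concludes. Complete proofs are in the Appendix.

## II. Related Work

### A. Observation Selection

The greedy guarantee of [1] depends on a resilient submodularity ratio, and the exact algorithm there requires a tree covariance graph. Orlin et al. [2], Bogunovic et al. [3] and Tzoumas et al. [4] maximize submodular functions under deletions. Bogunovic, Zhao and Cevher [5] treat non-submodular objectives, including variance reduction, with ratios that depend on several parameters of the objective.

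Without attacks, Mahalanabis and Štefankovič [6] study the total variance of Gaussian free fields. They prove NP-hardness and supermodularity, analyze greedy selection, and give an approximation scheme for bounded treewidth. Guruswami and Sinop [7] solve the non-resilient problem for any covariance within $1+\varepsilon$ using $O(N/\varepsilon)$ observations, and we use their algorithm as a subroutine. We know of no earlier multiplicative guarantee on the attacked variance for free fields on general graphs.

### B. Sensor Placement

Eigenvalue bounds without attacks are known for kernel quadrature [8] and for function recovery [9]–[11]. We take from [9], [10] the separate treatment of leading and trailing eigenvectors. Our algorithm also uses the row reweighting of Cohen et al. [12] and sparsification by partial coloring, due to Reis and Rothvoss [13], in the deterministic form of Lau, Wang and Zhou [14].

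Fault-tolerant graph sparsifiers [15] and coresets [16] are close in spirit. In [16], no sample carries much weighted sensitivity, and the overhead is proportional to the number of faults times the total sensitivity. We use the same principle, but need this protection only for the leading $m$ directions while resolving about $Km$ of them.

Our attack theorem is related to higher-order Cheeger inequalities [17], [18]. These produce many weakly connected regions, with a loss that grows with the number of regions. The use of level sets of a diffusion kernel goes back at least to [19]. We avoid a growing loss by working with traces and choosing the scale of the kernel separately at each site.

## III. Problem Formulation

### Notation

We write $\sigma^2_{Y|T}$ for the variance of $Y$ given the observations at the sites in $T$, and $x_+=\max(x,0)$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Algorithms use exact real arithmetic and eigendecompositions. Polynomial time means polynomial in the number of sites and in the logarithm of the ratio of the extreme nonzero eigenvalues.

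### A. Gaussian Process Regression

A *field* is a centered Gaussian vector $(X_v)_{v\in V}$ on a finite set of sites, with covariance $\Sigma$. We pad its eigenvalue list with zeros. If $u_j$ are orthonormal eigenvectors, put $\phi_v=(\sqrt{\lambda_j}\,u_j(v))_j$. Then $\Sigma_{uv}=\langle\phi_u,\phi_v\rangle$ and $\sum_v\phi_v\phi_v^\top=\operatorname{diag}(\lambda_j)$.

Let $P_T$ project onto the orthogonal complement of $\{\phi_v:v\in T\}$. Gaussian conditioning gives

$$\sigma^2_{f^\top X|T}=\Big\|P_T\sum_v f_v\phi_v\Big\|^2=\max_{\|\theta\|\le1,\ P_T\theta=\theta}\Big(\sum_v f_v\langle\phi_v,\theta\rangle\Big)^2. \tag{1}$$

### B. Observation Selection

We consider the posterior variance of a single target, and the *total variance*

$$F(T)=\sum_{v\in V}\sigma^2_{X_v|T}.$$

By Weyl's inequality,

$$\operatorname{tr}(\Sigma-R)\ge\tau(k)\quad\text{if } 0\preceq R\preceq\Sigma \text{ and } \operatorname{rank}R\le k. \tag{2}$$

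In particular, $F(T)\ge\tau(|T|)$.

### C. Resilient Observation Selection

The adversary sees the placement before attacking. Define

$$F_K(S)=\max_{A\subseteq S,\,|A|\le K}F(S\setminus A),\qquad \mathrm{OPT}(N,K)=\min_{S\subseteq V,\,|S|\le N}F_K(S).$$

Each site holds at most one sensor unless we say that sensors *may share sites*. In that variant, both budgets count sensors, and a site stays observed while one of its sensors survives.

*Definition 1:* A field is *attractive* if $\Sigma$ is invertible and $\Sigma^{-1}$ has nonpositive off-diagonal entries. It is a *Gaussian free field* if, in addition, $\Sigma^{-1}$ has nonnegative row sums.

Thus the precision matrix of a free field is a weighted graph Laplacian plus a nonnegative diagonal matrix.

## IV. Analysis

Section IV-A bounds the attacker's power from below. Section IV-B gives a defense for arbitrary covariances, and Section IV-C combines the two for free fields.

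### A. Attack Problem for a Given Selection

On a path, the attacker can cut the sites into about $N/K$ intervals with $K$ sensors each and blind the most valuable one. A general graph need not have a comparable partition. Nevertheless, the resulting spectral bound holds on every graph.

**Theorem 1:** *Let the field be attractive, let $1\le K\le N$, and let $m\ge64N/K$ be an integer. For every placement of at most $N$ sensors, which may share sites, some attack on at most $K$ sensors leaves total variance at least*

$$\frac1{16}\max\Big\{\lambda_{m+1},\frac{\tau(m)}m\Big\}.$$

The proof is in Appendix A. It blinds a random union of level sets of Green functions. A fixed-point argument chooses these functions so that each relevant site is covered with probability of order $K/N$, in a way that retains a constant share of its regularized variance.

### B. Resilient Observation Selection Problem

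*1) Backbone Algorithm:* We need a sparsifier that respects upper bounds on individual weights and preserves linear equations. Below, $^+$ denotes the pseudoinverse.

**Lemma 1:** *Let $d\ge1$ be an integer and $t\ge0$. For $v$ in a finite set $J$, let vectors $\phi_v$, vectors $y_v\in\mathbb R^d$ and numbers $p_v\in[0,1]$ be given. Suppose that $\sum p_v\le d$ and $\operatorname{tr}[Q(Q+tI)^+]\le d$, where $Q=\sum\phi_v\phi_v^\top$. In deterministic polynomial time, one can find weights $w_v\ge0$, at most $Cd$ of them nonzero, such that $w_vp_v\le2$, $\sum(w_v-1)y_v=0$, and*

$$\Big|\sum_{v\in J}(w_v-1)\langle\phi_v,x\rangle^2\Big|\le\frac12\Big(\sum_{v\in J}\langle\phi_v,x\rangle^2+t\Big)\quad\text{whenever }\|x\|\le1. \tag{3}$$

The proof is in Appendix B.

*Definition 2 (Backbone Algorithm):* The input is $\Sigma$, integers $K,m\ge1$, and a nonzero vector $g\in\mathbb R^V$ of target coefficients. If only total variance matters, $g$ is arbitrary. Put $n=Km$, $t=\tau(n)/n$ and $s=\lambda_{m+1}+t$. Write $\phi_v=(a_v,b_v)$, where $a_v$ consists of the first $m$ coordinates.

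1. If $\lambda_{m+1}=0$, repeat $K+1$ times: remove a maximal linearly independent subset of the remaining $\phi_v$. Return all removed sites.
2. Set $\omega_v=1$ for all $v$, and maintain the scores
$$\ell_v=\omega_v\,a_v^\top\Big(\sum_u\omega_ua_ua_u^\top+sI\Big)^{-1}a_v.$$
While some $\ell_v>1/(4K)$, halve that $\omega_v$.
3. Put $p_v=8K\ell_v+ng_v^2/\|g\|^2+n\|b_v\|^2/\tau(m)$ and $J=\{v:p_v<1\}$.
4. Apply Lemma 1 on $J$ with $d=10n$. Let $y_v$ consist of $g_v^2$ and the first $2n$ coordinates of $g_v\phi_v$, padded with zeros.
5. Set $w_v=\omega_v$ for $v\notin J$, and return $B=\{v:w_v>0\}$.

*2) Guarantees:* For $f\in\mathbb R^V$, write $Y_f^A=\sum_{v\notin A}f_vX_v$.

**Theorem 2:** *For every covariance matrix, the Backbone Algorithm runs in deterministic polynomial time and returns $B$ with $|B|\le Cn$ and $F(B)\le2\tau(n)$, where $n=Km$. For every $A\subseteq V$ with $|A|\le K$, the following hold.*

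*(a) For the prescribed vector $g$,*
$$\sigma^2_{Y_g^A|B\setminus A}\le C\Big(\frac{\tau(n)}n+\frac{\lambda_{m+1}}m\Big)\|g\|^2.$$

*(b) For every $f\in\mathbb R^V$,*
$$\sigma^2_{Y_f^A|B\setminus A}\le20\Big(\frac{\tau(n)}n+\lambda_{m+1}\Big)\|f\|^2.$$

*(c) For every $v\notin A$, $\ \sigma^2_{X_v|B\setminus A}\le9\Delta_m/K$.*

*(d) For every $S\supseteq B$,*
$$\sum_{v\notin A}\sigma^2_{X_v|S\setminus A}\le F(S)+19\Delta_m.$$

The proof is in Appendix C. The attacked sites must be excluded in a statement of this generality: if the variables are independent, no placement recovers them. Bounding their contribution by its prior variance gives the next corollary.

**Corollary 1:** *For every covariance matrix and every placement $T$,*
$$F_K(T\cup B)\le F(T)+19\Delta_m+K\max_v\Sigma_{vv}.$$
*If $Y$ is jointly Gaussian with $X$ and $\mathbb E[Y|X]=g^\top X$, then for $|A|\le K$,*
$$\sigma^2_{Y|B\setminus A}\le\sigma^2_{Y|V}+2\operatorname{Var}\Big(\sum_{v\in A}g_vX_v\Big)+C\Big(\frac{\tau(n)}n+\frac{\lambda_{m+1}}m\Big)\|g\|^2.$$

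The backbone does not depend on $T$, and $\Delta_m\le\operatorname{tr}\Sigma/m$. Hence $O(K/\varepsilon)$ additional sensors limit the damage outside the attacked sites to $\varepsilon\operatorname{tr}\Sigma$, however large the original placement is.

*3) Optimality:* Theorem 1 and (2) show that a total variance of order $\tau(n)+\Delta_m$ is the right benchmark, since diagonal covariances realize every positive spectrum. Parts (a) and (b) are also tight wherever they improve on the trivial bound $\lambda_1$.

**Proposition 1:** *Fix a finitely supported sequence $\lambda_1\ge\lambda_2\ge\cdots\ge0$ and $n=Km$. There are a field with $j$-th eigenvalue at most $\lambda_j$ for all $j$, and a unit vector $g$, such that every $S$ with $|S|\le n/4$ has an attack $A$ of size at most $K$ with*
$$\sigma^2_{Y_g^A|S\setminus A}\ge c\min\Big\{\lambda_1,\frac{\tau(n)}n+\frac{\lambda_{m+1}}m\Big\}.$$
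*If the unit vector may be chosen after $S$, the same statement holds with $\lambda_{m+1}$ in place of $\lambda_{m+1}/m$.*

The proof is in Appendix D.

### C. Special Case: Gaussian Free Fields

In a free field, the attacked sites can be estimated from the other sites almost as well as if every site had a sensor. This removes the exception in Theorem 2 and allows a direct comparison with the optimum.

**Theorem 3:** *Consider a Gaussian free field and integers $1\le K<N$.*

*(i) For $0<\varepsilon\le1$, a deterministic polynomial-time algorithm finds $S$ with $|S|\le CN/\varepsilon$ such that*
$$F_K(S)\le(1+\varepsilon)\,\mathrm{OPT}(N,K)\quad\text{and}\quad F(S)\le(1+\varepsilon)\,\mathrm{OPT}(N,0).$$

*(ii) Put*
$$\Psi=F_K(V)+\tau(N)+\frac KN\,\tau\big(\lceil64N/K\rceil\big).$$
*Then $\mathrm{OPT}(N,K)\ge c\Psi$ and $\mathrm{OPT}(CN,K)\le C\Psi$.*

*If sensors may share sites, both parts hold for every attractive field, with the term $F_K(V)$ omitted.*

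The proof is in Appendix E. The three terms of $\Psi$ are the damage that even full deployment suffers, the cost of having only $N$ sensors, and the further cost of an attack on a sparse deployment. The last sentence of the theorem covers every Gaussian Markov field on a tree, because changing the signs of variables makes such a field attractive.

## V. Examples

We evaluate the bounds analytically and report no numerical experiments.

### A. Averages of Smooth Fields

The target in the traffic experiment of [1] is a spatial average. Let $Y=|V|^{-1}\sum_vX_v$, with $\Sigma_{vv}\le1$ and $\lambda_j=O(|V|j^{-\alpha}+\sigma^2)$ for some $\alpha>1$. This describes a field of Matérn type with white noise of variance $\sigma^2$. For $N\ge CK$, Corollary 1 gives $N$ sensors whose attacked variance is

$$O\Big(N^{-\alpha}+\frac{\sigma^2}N+\Big(\frac KN\Big)^{\alpha+1}+\Big(\frac K{|V|}\Big)^2\Big).$$

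The last term is negligible on a sufficiently fine grid. The bound then keeps its attack-free order up to $K\approx N^{1/(\alpha+1)}$ without noise, and up to $K\approx N^{\alpha/(\alpha+1)}$ at a fixed positive noise level.

### B. A Free Field on a Path

Take $M$ sites on a path with unit weights, with the field pinned to zero beyond both ends. Then $\lambda_j=\Theta(M^2/j^2)$ and $F_K(V)\le K^2$. For $CK\le N\le cM$, Theorem 3(ii) gives

$$\mathrm{OPT}(N,K)=\Theta\Big(\frac{M^2}N+\frac{M^2K^2}{N^2}\Big).$$

In this range, resilience costs only a constant factor exactly when $K=O(\sqrt N)$.

## VI. Conclusion

For Gaussian free fields, the optimal total variance under attack is determined by the spectrum and the loss under full deployment, up to constant factors in variance and budget. It can be approached within $1+\varepsilon$ using $O(N/\varepsilon)$ sensors. For arbitrary covariances, one backbone protects every placement outside the attacked sites, and its error for linear targets is optimal in the worst case up to constants.

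Our constants are large and have not been optimized. We do not obtain an approximation ratio with exactly $N$ sensors, or an instance-by-instance ratio for a single target.

## Appendix

### A. Proof of Theorem 1

*Step 1: Green functions.* A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. Call such a matrix $L'$ *grounded* if also $L'\mathbf1\ge0$. Grounded matrices satisfy a maximum principle:

$$(L'f)(v)\le0\text{ for all }v\notin D\quad\Longrightarrow\quad f\le\max\{0,\max_Df\}. \tag{4}$$

To see this, subtract the right side from $f$ to obtain $f'$. Then $f'\le0$ on $D$ and $L'f'\le0$ on $E=V\setminus D$. Hence $L'_{EE}f'_E\le0$, and so $f'_E\le0$.

Let $G'=(L')^{-1}$. Taking $D=\{v\}$ gives $G'(u,v)\le G'(v,v)$. We also claim that if $0<z<G'(v,x)$ and $R\supseteq\{u:G'(u,x)>z\}$, then

$$(L'_{RR})^{-1}(v,v)\ge G'(v,v)\Big(1-\frac z{G'(v,x)}\Big). \tag{5}$$

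Apply (4) with $D=\{v\}$ to $G'(\cdot,v)G'(v,x)/G'(v,v)-G'(\cdot,x)$. This function is therefore nonpositive, so $G'(u,v)\le zG'(v,v)/G'(v,x)$ for $u\notin R$. Now apply (4) with $D=V\setminus R$ to $G'(\cdot,v)-(L'_{RR})^{-1}(\cdot,v)$, extending the second term by zero. Evaluating at $v$ gives (5).

*Step 2: Normalization.* Let $h=\Sigma\mathbf1>0$ and $\mu_v=h_v^2$. The variables $X'_v=X_v/h_v$ have precision matrix $L=\operatorname{diag}(h)\Sigma^{-1}\operatorname{diag}(h)$, which is grounded since $L\mathbf1=h$. The total variance is $\sum_v\mu_v\sigma^2_{X'_v|T}$.

We may assume $|V|>m$, since otherwise the claimed bound is zero. Choose $q>0$ such that

$$\Gamma:=\sum_j\frac{\lambda_j}{1+q\lambda_j}\quad\text{satisfies}\quad q\Gamma=\frac{32N}K.$$

This is possible because $q\Gamma$ increases continuously from $0$ to $|V|$. At most $64N/K\le m$ indices have $q\lambda_j\ge1$. Thus

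$$\lambda_{m+1}<1/q,\qquad\Gamma\ge\tau(m)/2. \tag{6}$$

Put $L_q=L+q\operatorname{diag}(\mu)$ and $G=L_q^{-1}$. Then $\sum_v\mu_vG(v,v)=\Gamma$. Also $qG\mu\le\mathbf1$, because $L_q\mathbf1\ge q\mu$.

Let $\nu_v$ be the number of sensors at $v$, and define

$$e=\frac4KG\nu,\qquad U=\{v:G(v,v)>4e_v\}.$$

We have $\sum_v\mu_ve_v\le4N/(Kq)=\Gamma/8$, so

$$\sum_{v\in U}\mu_vG(v,v)\ge\Gamma/2. \tag{7}$$

*Step 3: Choosing the scales.* For a vector $w\ge0$, put $W=\operatorname{diag}(w)$ and

$$G_w=(L_q+W)^{-1},\qquad\eta=\frac4KG_w\nu,\qquad\rho_w(v)=\sum_xw_x\big(G_w(v,x)-\eta_x\big)_+.$$

Since $(L_q+W)\mathbf1\ge w$, we have $G_ww\le\mathbf1$. The resolvent identity $G-G_w=G_wWG=GWG_w$ gives

$$G(v,v)-G_w(v,v)=\sum_xG_w(v,x)w_xG(x,v)\le\rho_w(v)G(v,v)+(GW\eta)(v).$$

Here $GW\eta=\frac4K(G-G_w)\nu\le e$. Consequently,

$$G_w(v,v)\ge\big(\tfrac34-\rho_w(v)\big)G(v,v)\quad\text{for }v\in U. \tag{8}$$

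We claim that some $w\ge0$ satisfies

$$\rho_w(v)=\tfrac14\quad\text{and}\quad G_w(v,v)\ge\tfrac12G(v,v)\quad\text{for all }v\in U. \tag{9}$$

Let $\Lambda=4/\min_{v\in U}G(v,v)$, and consider $w\in[0,\Lambda]^U$, extended by zero. Map each $w_x$ to $w_x+\frac14-\rho_w(x)$, truncated to $[0,\Lambda]$. This map is continuous, so Brouwer's theorem gives a fixed point $w$.

If $w_x=\Lambda$, then $G_w(x,x)\le1/\Lambda\le G(x,x)/4$. By (8), $\rho_w(x)\ge1/2$, which is impossible at a fixed point. Hence all $w_x<\Lambda$. It follows that $\rho_w\ge1/4$ on $U$, with equality on the support $D$ of $w$.

For $x\in D$, let $f_x=(G_w(\cdot,x)-\eta_x)_+$. We check that $(L_qf_x)(v)\le0$ for $v\notin D$. If $f_x(v)=0$, this follows from the signs of the off-diagonal entries. Otherwise $f_x\ge G_w(\cdot,x)-\eta_x\mathbf1$ with equality at $v$, so

$$(L_qf_x)(v)\le\big(L_qG_w(\cdot,x)\big)(v)-\eta_x(L_q\mathbf1)(v)\le0.$$

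The first term vanishes because $w_v=0$ and $v\ne x$. Applying (4) to $\rho_w=\sum_xw_xf_x$ shows that $\rho_w\le1/4$ everywhere. Together with (8), this proves (9).

*Step 4: A random attack.* Fix this $w$ and put $\delta=K/(8N)$. Draw a Poisson process of pairs $(x,z)$, with intensity $\delta w_x\,dz$ on $\eta_x/2<z<G_w(x,x)$. Give each pair the region $\{u:G_w(u,x)>z\}$. A region contains at most $(G_w\nu)(x)/z\le K/2$ sensors.

Let $R$ be the union of the regions. If $R$ contains at most $K$ sensors, remove them all. Otherwise remove none.

The expected number of regions containing a site $u$ is at most $\delta(G_ww)(u)\le\delta\le1/8$. So $R$ contains at most $K/8$ sensors in expectation. For any fixed $v$, the probability that $R$ misses $v$ and contains at most $K/2$ sensors is therefore at least $1-\frac18-\frac14>\frac12$.

Call a pair *decisive for $v$* if its region contains $v$, while the union of the other regions misses $v$ and contains at most $K/2$ sensors. At most one pair is decisive. If $(x,z)$ is decisive, all sensors in $R$ are removed. The posterior variance of $X'_v$ is then at least

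$$(L_{RR})^{-1}(v,v)\ge\big((L_q+W)_{RR}\big)^{-1}(v,v)\ge G_w(v,v)\Big(1-\frac z{G_w(v,x)}\Big),$$

by (5). For $\psi>\eta_x/2$,

$$\int_{\eta_x/2}^{\psi}\Big(1-\frac z\psi\Big)dz=\frac{(\psi-\eta_x/2)^2}{2\psi}\ge\frac{(\psi-\eta_x)_+}2.$$

By the Mecke formula [20], an expected sum over Poisson points is an integral against the intensity, in which the other points are distributed as the original process. For $v\in U$, the expected posterior variance of $X'_v$ is thus at least

$$\frac12\,\delta\,G_w(v,v)\,\frac{\rho_w(v)}2\ge\frac{\delta\,G(v,v)}{32}.$$

By (7), some attack leaves total variance at least $\delta\Gamma/64=K\Gamma/(512N)$. This equals $1/(16q)$ and is at least $\Gamma/(8m)$. Now (6) completes the proof. ∎

### B. Proof of Lemma 1

We use the following result [14, Theorem 1.1]. Let $M_1,\dots,M_k$ be positive semidefinite $r\times r$ matrices with $\sum M_i\preceq I$, and let $\mathcal H\subseteq\mathbb R^k$ be a subspace of dimension at least $4k/5$. In deterministic polynomial time, one can find $\xi\in[-1,1]^k\cap\mathcal H$ with $\|\sum\xi_iM_i\|\le16\sqrt{r/k}$ and $\Omega(k)$ coordinates equal to $\pm1$.

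Put $\psi_v=((Q+tI)^+)^{1/2}\phi_v$. Then $\sum\psi_v\psi_v^\top\preceq I$ and $\sum\|\psi_v\|^2\le d$. Inequality (3) follows if

$$\Big\|\sum(w_v-1)\psi_v\psi_v^\top\Big\|\le\tfrac12. \tag{10}$$

Start with $w=\mathbf1$. We preserve the sums $\sum w_vy_v$, $\sum w_vp_v$ and $\sum w_v\|\psi_v\|^2$, which amounts to $d+2$ equations. Call $v$ *active* if $w_v>0$ and $w_vp_v\le1$. While the number $k$ of active indices is at least $C_1d$, for a large constant $C_1$, perform the following round.

Let $Z=\sum_{v\text{ active}}w_v\psi_v\psi_v^\top$. Then $\operatorname{tr}Z\le d$, and $Z\preceq\frac32I$ as long as (10) holds. Let $P$ project onto the top $r=\lceil\sqrt{kd}\,\rceil$ eigenvectors of $Z$, or onto the whole space if its dimension is smaller. On the orthogonal complement, $Z$ has norm at most $d/r\le\sqrt{d/k}$.

Apply the cited result to the matrices $\frac12w_vP\psi_v\psi_v^\top P$ of the active indices. Take $\mathcal H$ to be the subspace on which the update $w_v\leftarrow w_v(1+\xi_v)$ preserves our equations. Its codimension is at most $d+2\le k/5$. Replace $\xi$ by $-\xi$ if necessary so that $\Omega(k)$ coordinates equal $-1$, and make the update.

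The matrix in (10) changes by $D=\sum\xi_vw_v\psi_v\psi_v^\top$. We have $\|PDP\|\le32\sqrt{r/k}$. By Cauchy–Schwarz, $|x^\top Dx'|^2\le(x^\top Zx)(x'^\top Zx')$, which bounds the other three blocks. Hence $\|D\|\le C(d/k)^{1/4}$.

Inactive weights never change, so $k$ decreases geometrically. The changes therefore sum to at most $CC_1^{-1/4}$. For large $C_1$ this is below $1/2$, and (10) holds throughout by induction.

A weight at most doubles in a round, so $w_vp_v\le2$. At termination, fewer than $C_1d$ indices are active, and at most $\sum w_vp_v\le d$ have $w_vp_v>1$. All other weights are zero. ∎

### C. Proof of Theorem 2

If $\lambda_{m+1}=0$, then $|B|\le(K+1)m$ and one of the $K+1$ subsets avoids $A$. That subset spans every $\phi_v$ with $v\notin B$, so all the variances in the theorem vanish. Assume from now on that $\lambda_{m+1}>0$.

*Size and running time.* Halving $\omega_v$ decreases $\ell_v$ by at most half and decreases no other score. Thus $\omega_v<1$ implies $\ell_v>1/(8K)$, and so $\omega_v=1$ on $J$. Since $\ell_v\le\omega_v\lambda_1/s$, each weight is halved at most $\log_2(8K\lambda_1/\lambda_{m+1})$ times.

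We have $\sum\ell_v\le m$, so $\sum p_v\le10n$ and $|V\setminus J|\le10n$. The eigenvalues of $Q=\sum_J\phi_v\phi_v^\top$ are bounded by the $\lambda_j$, which gives $\operatorname{tr}[Q(Q+tI)^+]\le2n$. Lemma 1 therefore applies, and $|B|\le Cn$.

For $v\in J$, put $\bar w_v=\max(1,w_v)$. Since $\bar w_vp_v\le2$,

$$\bar w_v\ell_v\le\frac1{4K},\qquad\bar w_vg_v^2\le\frac{2\|g\|^2}n,\qquad\bar w_v\|b_v\|^2\le\frac{2\tau(m)}n. \tag{11}$$

*The basic estimate.* Let $\|\theta\|\le1$, and suppose that $\theta(v):=\langle\phi_v,\theta\rangle$ vanishes on $B\setminus A$. Write $\theta(v)=\alpha(v)+\beta(v)$ for the contributions of $a_v$ and $b_v$. Then $\sum_V\beta(v)^2\le\lambda_{m+1}$.

Put $E=\sum_V\omega_v\alpha(v)^2+s$. Cauchy–Schwarz gives $\omega_v\alpha(v)^2\le\ell_vE$. Hence $w_v\alpha(v)^2\le E/(4K)$ for every $v$, and on $J$ this also holds with $\bar w_v$.

Apply (3) to the leading and trailing parts of $\theta$. Since $w_v=\omega_v\le1$ outside $J$,

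$$\sum_Vw_v\alpha(v)^2\ge\frac E2-s,\qquad\sum_Vw_v\beta(v)^2\le\frac{3s}2.$$

On $B\setminus A$ we have $\alpha=-\beta$, and the sites in $A$ contribute at most $E/4$ to the first sum. So $E/2-s\le E/4+3s/2$, that is, $E\le10s$. Using $\theta(v)^2\le2\alpha(v)^2+2\beta(v)^2$, together with (11) and $s\le\Delta_m$, we obtain

$$\sum_J\theta(v)^2\le20s, \tag{12}$$

$$\bar w_v\theta(v)^2\le\frac{5s}K+\frac{4\tau(m)}n\le\frac{9\Delta_m}K\quad\text{for }v\in J. \tag{13}$$

Every site outside $J\cup A$ lies in $B\setminus A$. By (1), inequality (12) proves (b), and (13) proves (c).

*Part (a).* Since $w_v\theta(v)=0$ outside $A$,

$$\sum_{v\notin A}g_v\theta(v)=\sum_J(1-w_v)g_v\theta(v)-\sum_{J\cap A}(1-w_v)g_v\theta(v). \tag{14}$$

Let $\gamma(v)$ be the contribution to $\theta(v)$ of the coordinates beyond $2n$. The equations in step 4 of the algorithm allow us to replace $\theta$ by $\gamma$ in the first sum on the right. They also give $\sum_Jw_vg_v^2\le\|g\|^2$.

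Now $\sum_J\gamma(v)^2\le\lambda_{2n+1}\le t$, and (3) gives $\sum_Jw_v\gamma(v)^2\le2t$. So the first sum has absolute value at most $(1+\sqrt2)\sqrt t\,\|g\|$.

For the second sum, use $|1-w_v|\le\bar w_v$. By (11), $\sum_{J\cap A}\bar w_vg_v^2\le2\|g\|^2/m$. By (3) and (12), $\sum_J\bar w_v\theta(v)^2\le51s$. The second sum therefore has absolute value at most $\sqrt{102s/m}\,\|g\|$. Squaring (14) and using (1) proves (a).

*Part (d).* The matrix $\Pi=P_{S\setminus A}-P_S$ is an orthogonal projection of rank at most $K$. Its range is orthogonal to $\phi_v$ for all $v\in B\setminus A$. Hence

$$\sum_{v\notin A}\sigma^2_{X_v|S\setminus A}\le F(S)+\sum_J\|\Pi\phi_v\|^2.$$

Summing (3) over an orthonormal basis of this range gives

$$\sum_J\|\Pi\phi_v\|^2\le2\sum_{J\cap A}w_v\|\Pi\phi_v\|^2+Kt.$$

Inequality (13) holds for every unit vector in the range, so $w_v\|\Pi\phi_v\|^2\le9\Delta_m/K$. Also $Kt=\tau(n)/m\le\Delta_m$. This proves (d).

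*No attack.* If $\|\theta\|\le1$ and $\theta(v)=0$ on $B$, then (3) gives $\sum_V\theta(v)^2\le t$. The posterior covariance given $B$ is thus bounded by both $tI$ and $\Sigma$. Its trace is at most $\sum_j\min(t,\lambda_j)\le2\tau(n)$. ∎

### D. Proof of Proposition 1

It suffices to construct a field for each of the two terms, and then use the one with the larger bound. Put $t=\tau(n)/n$.

*The attack term.* Let $Z_1,\dots,Z_{m+1}$ be independent with variance $\lambda_{m+1}$. Represent each $Z_j$ by $2K$ sites with value $Z_j/\sqrt{2K}$. The nonzero eigenvalues all equal $\lambda_{m+1}$.

Some group contains at most $K$ selected sites. Attack these, leaving at least half of the group outside $A$. For the constant unit vector $g$, the posterior variance of $Y_g^A$ is at least $\lambda_{m+1}/(4(m+1))$. For the unit vector that is constant on this group and zero elsewhere, it is at least $\lambda_{m+1}/4$.

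*The term $t$.* No attack is needed. If $\lambda_{n+1}\ge t$, take $n+1$ independent sites of variance $\lambda_{n+1}$ and a constant unit vector $g$. The posterior variance is at least $3t/4$.

Otherwise, use one site for each $j>n$ with $\lambda_j>0$, and put

$$g_j=\sqrt{\lambda_j/\tau(n)},\qquad X_j=g_jZ_0+Z_j.$$

Here the $Z$'s are independent, with $\operatorname{Var}Z_0=\lambda_1/2$ and $\operatorname{Var}Z_j=\lambda_j/2$. The top eigenvalue is at most $\lambda_1$. For $i\ge2$, interlacing bounds the $i$-th eigenvalue by $\lambda_{n+i-1}/2\le\lambda_i$.

For $|S|\le n/4$,

$$\sigma^2_{Z_0|S}=\Big(\frac2{\lambda_1}+\frac{2|S|}{\tau(n)}\Big)^{-1}\ge\frac25\min(\lambda_1,t),\qquad\sum_{j\in S}g_j^2\le\frac14.$$

The target $g^\top X$ is the sum of an observed quantity, the term $(1-\sum_Sg_j^2)Z_0$, and an independent term. Its posterior variance is at least $\frac9{16}\sigma^2_{Z_0|S}$. ∎

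### E. Proof of Theorem 3

Write $\mathrm{OPT}=\mathrm{OPT}(N,K)$, and let $A\subseteq V$ with $|A|\le K$.

*Upper bound.* With $L=\Sigma^{-1}$, Gaussian conditioning gives

$$X_A=HX_{V\setminus A}+Z,\qquad H=-L_{AA}^{-1}L_{A,V\setminus A}.$$

Here $Z$ is independent of $X_{V\setminus A}$, and its covariance has trace $F(V\setminus A)$. The matrix $H$ is nonnegative, and $L\mathbf1\ge0$ implies that its row sums are at most one. For $S\supseteq B$ and $v\in A$, convexity and Theorem 2(c) give

$$\sigma^2_{X_v|S\setminus A}\le\operatorname{Var}Z_v+9\Delta_m/K.$$

Summing over $A$ and adding Theorem 2(d),

$$F(S\setminus A)\le F(S)+F(V\setminus A)+28\Delta_m. \tag{15}$$

*Lower bounds.* Let $S^*$ be optimal. The matrix $\operatorname{Cov}(X|S^*\setminus A)-\operatorname{Cov}(X|V\setminus A)$ is positive semidefinite. It equals $\Sigma$ minus a positive semidefinite matrix of rank at most $N+K$. By (2),

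$$\mathrm{OPT}\ge F(S^*\setminus A)\ge F(V\setminus A)+\tau(2N). \tag{16}$$

Let $m_0=\lceil64N/K\rceil$, so that $Km_0\le65N$. Theorem 1 gives $\tau(m_0)/m_0\le16\,\mathrm{OPT}$. If $m=km_0$ for an integer $k\ge2$, then $\lambda_{m+1}\le\tau(m_0)/(m-m_0)$. Hence

$$\Delta_m\le\frac{3\tau(m_0)}m\le\frac{48\,\mathrm{OPT}}k. \tag{17}$$

*Part (i).* For integers $r\ge j$, the deterministic polynomial-time algorithm of [7], applied to the columns $\phi_v$, finds a set $T$ of at most $r$ sites with

$$F(T)\le\frac{r+1}{r+1-j}\,\tau(j).$$

Take $j=2N$ and $r=2N+\lceil4N/\varepsilon\rceil$, with $T=V$ if $r\ge|V|$. Then $F(T)\le(1+\varepsilon/2)\tau(2N)$.

Let $B$ be the backbone for $m=km_0$ with $k=\lceil2688/\varepsilon\rceil$, and return $S=T\cup B$. Its size is at most $CN/\varepsilon$. By (15)–(17), every attack satisfies

$$F(S\setminus A)\le\Big(1+\frac\varepsilon2\Big)\big(\tau(2N)+F(V\setminus A)\big)+\frac\varepsilon2\,\mathrm{OPT}\le(1+\varepsilon)\,\mathrm{OPT}.$$

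The bound without an attack follows from $\tau(2N)\le\tau(N)\le\mathrm{OPT}(N,0)$.

*Part (ii).* The three terms of $\Psi$ are at most $C\cdot\mathrm{OPT}$ by (16), (2) and Theorem 1, respectively. Conversely, the backbone for $m=2m_0$ has at most $CN$ sites and satisfies $F(B)\le2\tau(N)$. Inequality (15) and the first inequality in (17) give $F_K(B)\le C\Psi$.

*Shared sites.* More than $K+1$ sensors at one site are never useful. Replace each $X_v$ by $K+1$ identical variables $X_v/\sqrt{K+1}$, which preserves the nonzero eigenvalues and the total variance. Every attacked variable now has a copy outside $A$. So $F(V\setminus A)=0$, and (15) follows directly from Theorem 2(c) and (d). Theorem 1 already allows shared sites and all attractive fields, and the rest of the proof is unchanged. ∎
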